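# THE ADJOINT ARC FOR A RANDOMLY TRANSLATED STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a Lipschitzian problem of Bolza with bounded velocities, convex in the velocity but not necessarily in the state, whose state constraint has pointed normal cones. We translate the constraint by $\varepsilon W(t)$, where $W$ is an $n$-dimensional fractional Brownian motion of Hurst index $h\in(0,1)$. Almost surely the constraint then acts only on a set of times of Hausdorff dimension zero. If its boundary consists of $C^{1,\alpha}$ faces and salient edges, then almost surely some solution touches it only finitely often, although others may touch it infinitely often, and every local solution has an adjoint arc on which the constraint acts through finitely many jumps alone. For a uniformly smooth boundary the expected number of jumps needed at a global solution is $O(\varepsilon^{-1/(1-h)})$, and this order is attained. Pointedness alone does not exclude a Cantor part.

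## 1. Introduction

We study the following problem, in which a continuous path $w$ moves the state constraint rigidly:

$$
(P_w)\qquad
\begin{aligned}
\text{minimize}\quad&\Lambda[x]:=l(x(a),x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt\\
\text{subject to}\quad&\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(a),x(b))\in S,\\
&x(t)+w(t)\in X(t)\quad\forall t\in[a,b].
\end{aligned}
$$

The necessary conditions of Loewen and Rockafellar [9] require only lower semicontinuity of the constraint in time, so they apply however rough $w$ may be. Let $N(t,y)$ be the closed convex cone generated by limits of proximal normals to $X(t')$ at $y'$ as $(t',y')\to(t,y)$, and put
$$H_\lambda(t,x,p):=\max\{\langle p,v\rangle-\lambda L(t,x,v):v\in F(t,x)\}.$$
Assume hypotheses (H1)–(H4) of §2. Let $\bar x$ be a local solution for the supremum norm, and write $\bar y=\bar x+w$. By [9, Theorem 1.1] there are $\lambda\in\{0,1\}$ and $p\in BV([a,b];\mathbb R^n)$, not both zero, and an integrable $\nu(t)\in N(t,\bar y(t))$, such that

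- (a) $(-\dot p+\nu,\dot{\bar x})\in\partial H_\lambda(t,\bar x,p)$ a.e.;
- (b) $(\dot p-\nu,p)\in\lambda\partial L(t,\bar x,\dot{\bar x})+N_{\operatorname{Gr}F(t,\cdot)}(\bar x,\dot{\bar x})$ a.e.;
- (c) $p\in\lambda\partial_vL(t,\bar x,\dot{\bar x})+N_{F(t,\bar x)}(\dot{\bar x})$ a.e.;
- (d) $(p(a),-p(b))\in\lambda\partial l(\bar x(a),\bar x(b))+N_S(\bar x(a),\bar x(b))$;
- (e) the singular part of $dp$ is $N(t,\bar y(t))$-valued.

Generalized gradients and normal cones to sets are those of Clarke. We call $(\lambda,p,\nu)$ an *adjoint triple*, and the measure $\mu:=\nu\,dt+(dp)_{\rm sing}$ its *reaction*. The reaction is supported on the *contact set*
$$\{t:(t,\bar y(t))\in\operatorname{bdry}\operatorname{Gr}X\},$$
the boundary being taken in $[a,b]\times\mathbb R^n$.

One usually pictures a state constraint as making the adjoint arc jump. Conditions (a)–(e) also allow a density $\nu$, infinitely many jumps, and a Cantor part. Which of these occur when the motion $w$ is chosen at random?

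We take $w=\varepsilon W$, where $0<\varepsilon\le1$ and the components of $W$ are independent fractional Brownian motions on $[0,\infty)$ of Hurst index $h\in(0,1)$. Since $W(0)=0$, we assume $a>0$.

The answer depends on the geometry of $X$. A function $g(t,y)=g_0(t,y)+\beta(t)$ is *of class* $(K,\alpha)$, where $0<\alpha\le1$, if $\beta$ is finite and upper semicontinuous, $g_0$ is $K$-Lipschitz in $t$, and the gradient in $y$ satisfies
$$|\nabla g|\le K,\qquad |\nabla g(t,y)-\nabla g(t',y')|\le K(|t-t'|+|y-y'|)^\alpha .$$
Such a function *defines $X$ on* a relatively open set $U$ if $U\cap\operatorname{Gr}X=U\cap\{g\le0\}$ and $|\nabla g|=1$ on $U\cap\{g=0\}$.

A boundary point $(t,y)\in\operatorname{Gr}X$ is a *face point* if some such function defines $X$ near it. It is an *edge point* if there are linearly independent unit vectors $\zeta_1,\zeta_2$ and constants $K,\alpha>0$ with
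$$\langle\zeta_i,y'-y\rangle\le K(|t'-t|+|y'-y|^{1+\alpha}),\qquad i=1,2,$$
for all $(t',y')\in\operatorname{Gr}X$ near $(t,y)$. Our regularity condition is

**(R)** Every boundary point of $\operatorname{Gr}X$ that lies in $\operatorname{Gr}X$ is a face point or an edge point.

It holds for finitely many $C^{1,\alpha}$ inequalities in $(t,y)$ whose active $y$-gradients are linearly independent; Whitney's extension theorem provides the normalization $|\nabla g|=1$. It also holds for convex polyhedra with interior, and for concentric balls whose radius is any positive lower semicontinuous function of time.

**1.1. Theorem.** *Assume* (H1)–(H4) *and* (R), *and let $w=\varepsilon W$. With probability one:*

(i) *If $(P_w)$ is feasible, it has a solution with a finite contact set $T$. Every solution has an adjoint triple with $\nu=0$ in which $p$ is absolutely continuous except for jumps at points of $T$.*

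(ii) *Every local solution has an adjoint triple whose reaction is a finite sum of atoms, and is a uniform limit of local solutions with finite contact sets. Every strict local solution has a finite contact set.*

*If one function of class $(K,\alpha)$ defines $X$ on all of $[a,b]\times\mathbb R^n$, the solution in* (i) *can be chosen measurably so that, with $T=\emptyset$ in the infeasible case,*
$$\mathbb E\,\#T\le C\,\varepsilon^{-1/(1-h)}.\tag{1.1}$$
*Here $C$ depends only on $n,h,K,\alpha,a,b$ and the bound $M$ on the velocities.*

Three features deserve comment. First, nothing is assumed about the order of the constraint, controllability, calmness, or uniqueness, and the constant in (1.1) does not involve the cost.

Second, the exponent in (1.1) is exact, and the conclusions fail for Lipschitz motions (Example 5.1).

Third, finiteness does not come from the roughness of $w$ alone. Even in a disk there can be admissible arcs, indeed solutions, with infinitely many contacts (Example 5.2). What we use is that minimizers can be chosen *consistently*: if the arcs chosen for two paths are each admissible for the other path, they coincide. Theorem 4.1 shows that every measurable choice with this property has finitely many contacts with a smooth boundary.

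**General constraint sets.** Without (R) the density still disappears.

**1.2. Theorem.** *Assume* (H4), *and let $w=\varepsilon W$. With probability one, every Lipschitz arc $x$ with $x(t)+w(t)\in X(t)$ for all $t$ has a contact set of Hausdorff dimension zero. In particular, under* (H1)–(H4), *every adjoint triple has $\nu=0$ a.e.*

The Cantor part need not disappear. Example 5.3 gives a constraint with a continuous unit normal whose reaction is nonzero and singular continuous for every small Hölder motion. We do not know whether Theorem 1.1 extends to reentrant corners or to all fixed convex bodies.

**Comments on the literature.** Deterministic regularity results for multipliers, such as those of Hager [7], Frankowska [6], and Bonnans [4], use strict convexity or smoothness of the Hamiltonian together with conditions linking the constraint to the dynamics. They do not bound the number of contacts, which can be infinite even for polynomial data (Robbins [12]).

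The closest precursor known to us is the theorem of Abramson and Evans [1] that Brownian motion meets its Lipschitz minorant in a discrete set. In essence this gives finiteness when $h=1/2$ and $X$ is a fixed half-space, and there it holds for all admissible arcs at once. Schertzer [15] describes the Brownian taut string, another scalar instance of $(P_w)$. Example 5.2 shows that the property in [1] does not survive curvature of the boundary.

Consistency is Samuelson's weak axiom of revealed preference [14]. Excluding near ties by a random shift is in the spirit of the isolation lemmas of [11] and [2]. Proposition 4.3 is a version, for all $n$ and $h$, of the fact that the planar Brownian convex hull has no corners; see [5].

## 2. General constraint sets

**Basic hypotheses.** Let $\mathbb B$ be the closed unit ball.

- **(H1)** $l$ is Lipschitz and $S$ is compact.
- **(H2)** $F$ is $\mathcal L\times\mathcal B$-measurable, has nonempty compact convex values in $M\mathbb B$, and is $k_F(t)$-Lipschitz in $x$, with $k_F\in L^1$.
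- **(H3)** For some $\varepsilon_0>0$, $L$ is $\mathcal L\times\mathcal B$-measurable on $\operatorname{Gr}(F+\varepsilon_0\mathbb B)$, convex in $v$, and $k_L(t)$-Lipschitz in $(x,v)$, with $k_L,\,k_Lk_F\in L^1$. It is integrable along trajectories.
- **(H4)** $X$ is lower semicontinuous with closed values, and $N(t,y)$ is pointed for every $(t,y)\in\operatorname{Gr}X$.

These are global forms of the hypotheses of [9], with a constant bound on the velocities in place of an integrable one.

Put $\tau=\varepsilon^{1/(1-h)}$. Dividing time and space by $\tau$ turns $\varepsilon W$ into a process with the law of $W$, and $[a,b]$ into $[a/\tau,b/\tau]$. It preserves our hypotheses and the constant $M$. If $g$ is of class $(K,\alpha)$, so is $g(\tau t,\tau y)/\tau$. We therefore take $\varepsilon=1$ in §§2–4.

**Inward directions.** The next lemma is a time-dependent form of a result of Rockafellar [13]. Pointedness guarantees that a vector $e$ as in its statement exists.

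**2.1. Lemma.** *Let $(t_0,y_0)\in\operatorname{Gr}X$, and let $\langle\zeta,e\rangle<0$ for all nonzero $\zeta\in N(t_0,y_0)$. There is $c>0$ such that, for $(t,y)\in\operatorname{Gr}X$ with $|t-t_0|<c$ and $|y-y_0|<c$,*
$$\langle\zeta,e\rangle\le-c|\zeta|\quad\text{for all }\zeta\in N(t,y),$$
$$(t,y+sv)\in\operatorname{int}\operatorname{Gr}X\quad\text{whenever } 0<s<c,\ |v-e|<c.$$

*Proof.* By compactness of the unit sphere, the inequality holds with some $c$ for proximal normals near $(t_0,y_0)$. It defines a closed convex cone, so it extends to $N(t,y)$.

Decrease $c$ so that every point $y'$ of $X(t)$ nearest to $y+sv$ lies in that neighborhood. The upper right derivative of $s\mapsto\operatorname{dist}(y+sv,X(t))^2$ is at most $2\langle y+sv-y',v\rangle\le0$. Hence $y+sv\in X(t)$.

For $t'$ near $t$, lower semicontinuity gives a point of $X(t')$ near $y$. Applying the inclusion just proved at that point yields the assertion about the interior. $\square$

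**Gaussian shifts.** Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ outside $(-1,2)$. For $I=[t_0,t_0+r]$ put $\psi_I(t)=\psi((t-t_0)/r)$.

Let $\|\cdot\|_W$ be the Cameron–Martin norm of $W$; see [3]. By the spectral representation of $W$, a smooth compactly supported $f$ with $f(0)=0$ satisfies $\|f\|_W^2\le C\int|\hat f(\omega)|^2|\omega|^{2h+1}d\omega$. Consequently
$$\|\psi_Iz\|_W\le C|I|^{-h}|z|\qquad(z\in\mathbb R^n,\ \psi_I(0)=0).\tag{2.1}$$

**2.2. Lemma.** *Let $f$ be a random element of a finite-dimensional subspace of the Cameron–Martin space, with $\|f\|_W\le\sigma\le1$. Let $\mathcal E,\mathcal E'$ be Borel sets of paths such that $\mathbb P(w+f\in\mathcal E)\le\eta\,1_{\mathcal E'}(w)$ for every fixed $w$. Then*
$$\mathbb P(W\in\mathcal E)\le5\eta\,\mathbb P(W\in\mathcal E')+e^{-1/(2\sigma^2)}.$$

*Proof.* For fixed $f$, the law of $W+f$ has density $\exp(G-\|f\|_W^2/2)$ with respect to that of $W$, where $G$ is centered Gaussian with variance $\|f\|_W^2$. This density exceeds $1/5$ outside the event $\{G<-1\}$. Thus
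$$\mathbb P(W\in\mathcal E)\le5\,\mathbb P(W+f\in\mathcal E)+e^{-1/(2\sigma^2)}.$$
Average over $f$ and use Fubini's theorem. $\square$

A *cell of level $k$* is an interval $[i2^{-k},(i+1)2^{-k}]$, $i\in\mathbb Z$. Conditions on a cell refer to its part inside the time interval under discussion.

**Proof of Theorem 1.2.** Fix $(t_0,y_0)$, a unit vector $e$, and $c$ as in Lemma 2.1. Fix also an integer $M'$, and consider arcs $x$ that satisfy the state constraint and whose supremum norm and Lipschitz constant are at most $M'$. Let $T'(x)$ be the set of contact times with $|t-t_0|<c/4$ and $|x(t)+w(t)-y_0|<c/4$. By a countable covering argument it suffices to treat these sets.

Choose $1<\gamma<2/(1+h)$ and an integer $m$ with $m(2-\gamma(1+h))>n+1$. For large $k$ put $r=2^{-k}$ and $\ell=2^{-\lceil\gamma k\rceil}$. Suppose some $T'(x)$ meets $m$ disjoint cells $I_1,\dots,I_m$ of length $\ell$ inside one cell $Q$ of length $r$.

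Choose $z\in r\mathbb Z^n$ with $|x-z|\le(M'+\sqrt n)r$ on $Q$, and fix $\kappa>(M'+\sqrt n)/c$. For large $k$, continuity of $w$ and Lemma 2.1 show that $w$ lies in the Borel set $\mathcal E$ defined by the following conditions:

- $|z+w(t)-y_0|\le c/2$ on $Q$;
- $z+\kappa re+w(t)\in X(t)$ for all $t\in Q$;
- for each $i$, $z-\kappa re+w(t)\notin X(t)$ for some $t\in I_i$.

The last condition holds at a contact time, since otherwise the contact point would be interior.

Let $f=\sum s_i\psi_{I_i}e$, with the $s_i$ independent and uniform on $[0,\ell^h/k]$. By (2.1), $\|f\|_W\le C/k$. Fix $w$. If two parameter vectors $s,s'$ both put $w+f$ in $\mathcal E$, then $s_i'-s_i<2\kappa r$ for each $i$. Otherwise the second condition for $s$, together with Lemma 2.1, contradicts the third condition for $s'$. Lemma 2.2 now gives
$$\mathbb P(W\in\mathcal E)\le5(2\kappa kr\ell^{-h})^m+e^{-c'k^2}.$$
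There are at most $Cr^{-1-n}(r/\ell)^m$ choices of $Q,z,I_1,\dots,I_m$. By the choice of $m$, the total probability is summable in $k$.

Almost surely, then, for all large $k$ and all $x$, each cell of level $k$ contains at most $2m$ cells of level $\lceil\gamma k\rceil$ that meet $T'(x)$. Iterating $i$ times covers $T'(x)$ by $O((2m)^i)$ intervals of length at most $2^{-\gamma^i}$. Its dimension is therefore zero. $\square$

## 3. Proof of Theorem 1.1

This section uses Theorem 4.1 and Proposition 4.3, whose proofs do not depend on it.

**A consistent choice of solution.** By (H1)–(H3), the set $\mathcal K$ of $F$-trajectories with endpoints in $S$ is compact in the supremum norm, and $\Lambda$ is lower semicontinuous on it. The set of pairs $(w,x)$ with $x\in\mathcal K$ admissible for $(P_w)$ is closed.

Order $\mathcal K$ lexicographically, first by $\Lambda$ and then by an enumeration of the coordinates of $x$ at rational times. Every nonempty compact subset has a least element. For feasible $w$, let $\xi(w)$ be the least admissible arc. It solves $(P_w)$, and
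$$\xi(w)\text{ admissible for }w'\ \text{ and }\ \xi(w')\text{ admissible for }w\quad\Longrightarrow\quad\xi(w)=\xi(w').\tag{3.1}$$

A Borel set with compact sections has a Borel projection [8, §28]. Hence each of the successive minima is a Borel function of $w$. Thus $\xi$ has a Borel graph and is a Borel map. Put $V(w)=\Lambda[\xi(w)]$, with $V(w)=+\infty$ for infeasible $w$.

**Its contact set.** The paths of $W$ are locally Hölder of every exponent below $h$. If an admissible arc touched an edge point at time $t$, we would therefore have
$$\langle\zeta_i,W(t')-W(t)\rangle\le C|t'-t|^{h'}\qquad(i=1,2)$$
near $t$, for some $h'>h$. Proposition 4.3 excludes this almost surely.

Cover the face points by countably many open sets $U$, each with a defining function. Consider an interval $J_0\subset[a,b]$ of length at most one with endpoints in $\mathbb Q\cup\{a,b\}$, a rational $0<d\le\min(a,1)$, and rational open balls $B_1,B_2$ such that
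$$J\times(B_1+B_2)\subset U,\qquad J:=(J_0+[-d,d])\cap[a,b].$$
Let $D$ be the set of feasible $w$ with $\xi(w)(J)\subset B_1$ and $w(J)\subset B_2$. By (3.1), Theorem 4.1 applies to $w\mapsto\xi(w)|_J$ on $D$. So almost surely, if $W\in D$, then $\xi(W)$ has finitely many contacts in $J_0$.

There are countably many such choices, and every time of contact with a face has a relative neighborhood $J_0$ of this kind. The contact set $T$ of $\xi(W)$ is compact, so it is almost surely finite.

If one function defines $X$ everywhere, take for $D$ the set of all feasible paths. Cover the rescaled interval $[a/\tau,b/\tau]$ by at most $1+(b-a)/\tau$ intervals $J_0$ of length at most one, and take $d=\min(a,1)$. Summing the bounds of Theorem 4.1 gives (1.1).

**The other solutions.** For each finite union $Q$ of closed rational intervals, fix a smooth $\chi_Q:\mathbb R\to[0,1]$ with zero set $Q$. Let $\mathcal F$ be the countable family of functions $\chi_Qe$ on $[a,b]$, where $e$ is a vector polynomial with rational coefficients. Extend each of them smoothly, with compact support in $(0,\infty)$.

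**3.1. Lemma.** *Almost surely, the following holds for all $f\in\mathcal F$. If $V(W+sf)\le V(W)$ for all small $|s|$, then equality holds for arbitrarily small $s>0$.*

*Proof.* Fix $f$ and a rational $\eta>0$. Consider the set of $w$ such that $V(w+sf)\le V(w)$ for $-\eta<s<0$ and $V(w+sf)<V(w)$ for $0<s<\eta$. It is coanalytic, hence universally measurable. On a line $s\mapsto w_0+sf$, two of its points $s_1<s_2$ must be at least $\eta$ apart, since otherwise
$$V(w_0+s_2f)<V(w_0+s_1f)\le V(w_0+s_2f).$$
Fubini's theorem and the Cameron–Martin theorem show that the set is null. $\square$

Fix a path $w$ for which the lemma holds and $T$ is finite. Let $\bar x$ be any solution, and $\bar y=\bar x+w$. Lemma 2.1, a partition of unity, and polynomial approximation give a rational polynomial $e(t)$ and $c>0$ with
$$\langle\zeta,e(t)\rangle\le-c|\zeta|\qquad\text{for all }\zeta\in N(t,\bar y(t)),\ t\in[a,b].\tag{3.2}$$
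By Lemma 2.1 and compactness, $(t,\bar y(t)+se(t))\in\operatorname{int}\operatorname{Gr}X$ for all $t$ and all small $s>0$.

Let $Q$ be a neighborhood of $T$ of the above form, and put $f=\chi_Qe$. Since $f$ vanishes near $T$, the arc $\xi(w)$ is admissible for $w+sf$ when $|s|$ is small. Lemma 3.1 gives arbitrarily small $s>0$ with $V(w+sf)=V(w)$.

For such $s$, the arc $\bar x$ is admissible for $(P_{w+sf})$, hence optimal, and it has no contacts outside $Q$. Apply [9, Theorem 1.1] to that problem. Because $f=0$ on $Q$, the result is an adjoint triple for $\bar x$ in $(P_w)$ whose reaction is supported in $Q$.

**Passage to the limit.** Let $Q$ shrink to $T$. Scale the resulting triples so that
$$\lambda_j+|p_j(a)|+\|\mu_j\|=1;$$
conditions (a)–(e) are invariant under positive scaling. Write $dp_j=dq_j+\mu_j$, with $q_j$ absolutely continuous and $q_j(a)=p_j(a)$. By (a) and [9, Lemma 4.1(c)],
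$$|\dot q_j|\le k_F|p_j|+k_L(1+k_F).$$
Gronwall's inequality bounds the $p_j$ uniformly. Along a subsequence, $\lambda_j\to\lambda$, $q_j\to q$ uniformly, $\dot q_j\to\dot q$ weakly in $L^1$, and $\mu_j\to\mu$ weak\*.

The measure $\mu$ is supported in $T$, and it is $N(t,\bar y(t))$-valued by [9, Lemma 2.6 and Proposition 2.7]. Define $p$ by $p(a)=q(a)$ and $dp=dq+\mu$. Then $p_j\to p$ off $T$ and at both endpoints. Conditions (a)–(d) are closed under exactly this convergence, as shown at the end of [9, §3], so they hold for $(\lambda,p,0)$.

If $\lambda=0$ and $p(a)=0$, then $\|\mu_j\|\to1$, and (3.2) gives $\int\langle e,d\mu\rangle\le-c$. In that case $p$ has a nonzero jump. Thus $(\lambda,p)\ne0$, and rescaling makes $\lambda\in\{0,1\}$. This proves (i).

For (ii), repeat the argument with $\mathcal K$ intersected with each closed ball whose radius is rational and whose center is a rational polynomial. A local solution lies in the interior of arbitrarily small balls of this kind, and minimizes $\Lambda$ among the admissible arcs in them. The argument gives it the required triple. The arcs chosen in these balls are nearby local solutions with the same cost and finite contact sets. If the given local solution is strict, they coincide with it. $\square$

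## 4. Contact times of a consistent choice

The cost and the dynamics play no role in this section.

**Assumptions.** Let $0<d\le1$, and let $J_0\subset J\subset[d,\infty)$ be compact intervals with $|J|\le3$. Let $g=g_0+\beta$ be of class $(K,\alpha)$ on $J\times\mathbb R^n$. An arc $x$ *fits* a path $w$ if $g(t,x(t)+w(t))\le0$ on $J$. A time of equality is a *contact*, and the value of $\nabla g$ there is its *normal*.

Let $D$ be a Borel set of paths on $[0,\infty)$, and $\xi$ a Borel map from $D$ to the $M$-Lipschitz arcs on $J$. We assume:

- **(A1)** $\xi(w)$ fits $w$, and the normals at its contacts have length one.
- **(A2)** If $w,w'\in D$ agree outside $J_0+[-d,d]$, $\xi(w)$ fits $w'$, and $\xi(w')$ fits $w$, then $\xi(w)=\xi(w')$.

Let $T(w)$ be the set of contacts of $\xi(w)$ in $J_0$, with $T(w)=\emptyset$ for $w\notin D$.

**4.1. Theorem.** *Under* (A1) *and* (A2), *$\mathbb E\,\#T(W)\le C(n,h,K,\alpha,M,d)$.*

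Until the end of its proof, the constants $C,c$ and the meaning of "large $k$" depend only on these parameters.

A *pair of level $k$* consists of two cells $I,I'$ of that level, with $I'=I+i2^{-k}$ for some $i\in\{2,3,4\}$. For a subset of $J$, let

- $\mathsf p_k$ be the largest number of its points with mutual distances at least $2^{1-k}$;
- $\mathsf q_k$ be the number of cells of level $k$ that meet it;
- $\mathsf s_k$ be the number of pairs of level $k$ both of whose cells meet it.

Then
$$\mathsf p_k\le\mathsf p_{k-1}+\mathsf s_k,\qquad \mathsf q_k\le10\,\mathsf p_{k-1}.\tag{4.1}$$
For the first inequality, delete from a $2^{1-k}$-separated set each point whose successor is closer than $2^{2-k}$. The deleted points determine distinct pairs. For the second, take a maximal $2^{2-k}$-separated subset.

Let $\mathcal G_k$ be the set of paths with $|w(t')-w(t)|\le k(|t'-t|+2^{-k})^h$ on $J$. Fernique's bound, applied after scaling to each of the $O(4^k)$ intervals made of cells of level $k$, gives
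$$\mathbb P(W\notin\mathcal G_k)\le Ce^{-ck^2}.\tag{4.2}$$

Suppose an $M$-Lipschitz arc fits $w\in\mathcal G_k$ and has a contact at $t$ with normal $\zeta$. Taylor's formula gives, for $t'\in J$ and $\ell=|t'-t|+2^{-k}$,
$$\beta(t')+\langle\zeta,w(t')\rangle\le\beta(t)+\langle\zeta,w(t)\rangle+C\big(\ell+(k\ell^h)^{1+\alpha}\big).\tag{4.3}$$

**(a) Approximate maxima.** Call $t\in J$ a *$k$-peak* of a function $\varphi$ if
$$\varphi(t')\le\varphi(t)+k^{-2}(|t'-t|+2^{-k})^h\qquad\text{for }t'\in J,\ |t'-t|\le2^{-\sqrt k}.$$

**4.2. Lemma.** *Let $Z$ be a scalar fractional Brownian motion of index $h$. For large $k$, the expected number of cells of level $k$ containing a $k$-peak of $\beta+Z$ is at most $C2^{\sqrt k}$.*

*Proof.* We apply (4.1) to the set of $k$-peaks. Let $\sqrt k+3\le j\le k$ and $r=2^{-j}$, and let $(I,I')$ be a pair of level $j$. Take $s$ uniform on $[0,r^h/k]$, so that $\|s\psi_{I'}\|_W\le C/k$.

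Fix a realization $\varphi$ of $\beta+Z$. If both cells contain $k$-peaks of $\varphi+s\psi_{I'}$, then
$$\Big|\max_{I'}\varphi+s-\max_I\varphi\Big|\le6k^{-2}r^h.$$
This has probability at most $12/k$. Moreover, since $\psi_{I'}\ge0$ vanishes on $I$, the peak in $I$ is also a $k$-peak of $\varphi$.

Apply Lemma 2.2, with $\mathcal E'$ the event that $I$ contains a $k$-peak, and sum over pairs. With (4.1) this yields
$$\mathbb E\,\mathsf p_j\le(1+C/k)\,\mathbb E\,\mathsf p_{j-1}+C2^ke^{-ck^2}.$$
The initial value of this recursion is at most $C2^{\sqrt k}$, and there are at most $k$ steps. The second inequality in (4.1) completes the proof. $\square$

**(b) Proof of Theorem 4.1.** Fix $0<\theta<\min\{1-h,\ \alpha h^2/2,\ h/(4n)\}$. For large $k$ put
$$r=2^{-k},\qquad \rho=r^h/k,\qquad R=r^{h/2},\qquad\delta=r^\theta .$$
Let $\mathcal U_k$ be a $k^{-4}$-net of the unit sphere with at most $Ck^{4n}$ elements.

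Fix a pair $(I,I')$ of level $k$ whose cells meet $J_0$, and a signed coordinate vector $e$. Let $\mathcal E$ be the Borel set of $w\in D\cap\mathcal G_k$ such that $\xi(w)$ has contacts in both cells, and the normal $\zeta$ at its first contact in $I$ satisfies $\langle\zeta,e\rangle\ge n^{-1/2}$.

We shift the path on two scales. Let $t_0$ be the left endpoint of $I$ and $\phi=\psi_{[t_0,t_0+R]}$. Then $\phi=1$ on $I\cup I'$, and $\psi_{I'}\le\phi$. Put
$$f=\phi z+s\psi_{I'}e,$$
with $z$ uniform on $R\mathbb B$ and $s$ independent and uniform on $[0,\rho]$. The function $\phi z$ is $C$-Lipschitz, and $\|f\|_W\le C/k$ by (2.1).

Fix a path $w$. Let $\Sigma=\{(z,s):w+f\in\mathcal E\}$, and write $\zeta(z,s)$ for the corresponding normal. We shall prove
$$\mathbb P((z,s)\in\Sigma)\le Ck^2\delta\cdot1_{\mathcal E'}(w),\tag{4.4}$$
where $w\in\mathcal E'$ means that $I$ contains a $k$-peak of $\beta+\langle u,w\rangle$ for some $u\in\mathcal U_k$. We may assume $\Sigma\ne\emptyset$.

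*Step 1: $w\in\mathcal E'$.* Take $(z,s)\in\Sigma$ and apply (4.3) to $w+f$ at the first contact $t\in I$. Replacing $\zeta$ by a nearest $u\in\mathcal U_k$ costs at most $k^{-3}\ell^h$. Removing $\phi z$ costs at most $C\ell$. Removing $s\psi_{I'}e$ preserves the inequality, because $\langle u,e\rangle\ge0$ and $\psi_{I'}(t)=0$. For $|t'-t|\le2^{-\sqrt k}$ the total error is at most $k^{-2}\ell^h$. So $t$ is a $k$-peak of $\beta+\langle u,w\rangle$.

*Step 2: two contacts force a near tie.* Define
$$\Delta(\zeta)=\max_{I'}(\beta+\langle\zeta,w\rangle)-\max_I(\beta+\langle\zeta,w\rangle).$$
The Lipschitz constant of $\Delta$ is at most the oscillation of $w$ on $I\cup I'$. This is at most $Ckr^h$, since $\Sigma\neq\emptyset$.

For $(z,s)\in\Sigma$, the normals at the contacts in $I$ and $I'$ differ by at most $C(kr^h)^\alpha$. Using (4.3) at both contacts, we obtain for $\zeta=\zeta(z,s)$
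$$|\Delta(\zeta)+s\langle\zeta,e\rangle|\le C\big(r+(kr^h)^{1+\alpha}\big)\le\delta r^h.\tag{4.5}$$

Call $z$ *ambiguous* if two of the normals $\zeta(z,s)$ are more than $10\delta$ apart. If $z$ is not ambiguous and $\zeta_0$ is one of its normals, then (4.5) gives
$$|\Delta(\zeta_0)+s\langle\zeta_0,e\rangle|\le Ck\delta r^h\qquad\text{whenever }(z,s)\in\Sigma.$$
As $\langle\zeta_0,e\rangle\ge n^{-1/2}$, the conditional probability of $\Sigma$ given such a $z$ is at most $Ck^2\delta$.

*Step 3: consistency makes ambiguity rare.* Take a $\delta$-net of the unit sphere with at most $C\delta^{1-n}$ elements. For $u,u'$ in this net with $|u-u'|\ge8\delta$, let $A_{u,u'}$ be the set of $z$ having one normal within $\delta$ of $u$ and another within $\delta$ of $u'$. These sets are analytic, hence Lebesgue measurable, and they cover the ambiguous points. The vector $v=(u'-u)/|u'-u|$ satisfies
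$$\langle u,v\rangle\le-4\delta,\qquad\langle u',v\rangle\ge4\delta .$$

Suppose $z$ and $z'=z+\kappa v$ both lie in $A_{u,u'}$, with $\kappa\ge K\rho/\delta$. Choose $s,s'$ such that $\zeta=\zeta(z,s)$ is within $\delta$ of $u$ and $\zeta'=\zeta(z',s')$ is within $\delta$ of $u'$. Let $w_1,w_2$ be the corresponding shifted paths, and $x_i=\xi(w_i)$. Thus
$$w_2-w_1=\kappa\phi v+(s'-s)\psi_{I'}e.$$

Let $t\in J$ lie in the support of $\phi$, and let $y$ lie on the segment from $x_1(t)+w_1(t)$ to $x_1(t)+w_2(t)$. Then $(t,y)$ is within $CkR^h$ of the contact point defining $\zeta$, so
$$|\nabla g(t,y)-\zeta|\le C(kR^h)^\alpha\le\delta.$$
It follows that
$$g(t,x_1(t)+w_2(t))-g(t,x_1(t)+w_1(t))\le\phi(t)(-2\delta\kappa+K\rho)\le0 .$$
Hence $x_1$ fits $w_2$. The same argument with $u'$ and $-v$ shows that $x_2$ fits $w_1$.

By (A2), $x_1=x_2$. The two contact points are then within $CkR^h$ of each other, so $|\zeta-\zeta'|\le\delta$. This contradicts $|\zeta-\zeta'|\ge6\delta$.

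Thus each line parallel to $v$ meets $A_{u,u'}$ in a set of diameter at most $K\rho/\delta$. The probability that $z$ is ambiguous is therefore at most
$$C\delta^{2-2n}\frac{\rho}{\delta R}\le C\delta^{1-2n}r^{h/2}\le C\delta .$$
Together with Steps 1 and 2, this proves (4.4).

*Step 4: summation.* Apply Lemma 2.2 and sum over $e$ and over pairs. By Lemma 4.2 and (4.2), the set $T(W)$ satisfies
$$\mathbb E\,\mathsf s_k\le Ck^{4n+2}\,2^{\sqrt k-\theta k}+C2^ke^{-ck^2}$$
for $k>k_0$, say. By (4.1),
$$\#T(W)=\sup_k\mathsf p_k\le C2^{k_0}+\sum_{k>k_0}\mathsf s_k.$$
The series of expectations converges, and the theorem follows. $\square$

**(c) Edges.**

**4.3. Proposition.** *Let $J\subset(0,\infty)$ be a nondegenerate compact interval. Almost surely, there are no $t\in J$, $h'>h$, $C>0$, and linearly independent unit vectors $\zeta_1,\zeta_2$ such that*
$$\langle\zeta_i,W(t')-W(t)\rangle\le C|t'-t|^{h'}\qquad(i=1,2)$$
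*for all $t'\in J$ near $t$.*

*Proof.* We may assume $n\ge2$ and $|J|\le3$. Let $k=4m$, and take a $k^{-4}$-net of the orthonormal pairs $(u,v)$ with at most $Ck^{8n}$ elements. For each pair, $Z=\langle u,W\rangle$ and $Z'=\langle v,W\rangle$ are independent. For a point $t_*\in J\cap2^{-k}\mathbb Z$ and a choice of sign, put
$$Y_j=2^{jh}\big(Z(t_*)-Z(t_*\pm2^{-j})\big),\qquad m<j\le2m,$$
and define $Y_j'$ from $Z'$ in the same way.

The covariance of $Y_i$ and $Y_j$ decays geometrically in $|i-j|$, so $\sum Y_j$ has variance $O(m)$. Hence there is a constant $A$ such that almost surely, for large $k$, one has $\sum Y_j\le Am$ for all these choices.

Let $\mathcal J=\{j:Y_j+1\le2(A+1)\}$, a set determined by $Z$. By the moving average representation [10], the conditional variance of $Y_j'$ given $Y_{j+1}',\dots,Y_{2m}'$ is at least some $c>0$. (The two signs give the same law.) So for each integer $A'$ there is $q<1$ with
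$$\mathbb P\big(|Y_j'|\le A'\text{ for all }j\in\mathcal J\ \big|\ Z\big)\le q^{\#\mathcal J}.$$

Consider the event that, for some of our choices,
$$\begin{gathered}t_*\text{ is an endpoint of a level-}k\text{ cell containing a }k\text{-peak of }Z,\\ \#\mathcal J\ge m/2,\qquad |Y_j'|\le A'\ \text{ for all }j\in\mathcal J.\end{gathered}\tag{4.6}$$
By Lemma 4.2 its probability is at most $Ck^{8n}2^{\sqrt k}q^{m/2}$. Almost surely, then, for every $A'$ it occurs for only finitely many $k$. Also $W\in\mathcal G_k$ for large $k$.

Now suppose $t,\zeta_1,\zeta_2$ are as in the statement. Approximate the normalized vectors $\zeta_1+\zeta_2$ and $\zeta_1-\zeta_2$ by a pair $(u,v)$ of the net. With $\kappa=|\zeta_1-\zeta_2|/|\zeta_1+\zeta_2|$, we get for large $k$
$$Z(t')-Z(t)+\kappa|Z'(t')-Z'(t)|\le k^{-2}(|t'-t|+2^{-k})^h$$
whenever $t'\in J$ and $|t'-t|\le2^{-\sqrt k}$. In particular, $t$ is a $k$-peak of $Z$.

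Choose the sign pointing to the farther end of $J$, and let $t_*$ be the endpoint on that side of a cell containing $t$. Since $W\in\mathcal G_k$, the last inequality gives $\kappa|Y_j'|\le Y_j+1$ for all $j$. The numbers $Y_j+1$ are thus nonnegative with mean at most $A+1$, so $\#\mathcal J\ge m/2$. Hence (4.6) holds for all large $k$ once $A'\ge2(A+1)/\kappa$, a contradiction. $\square$

## 5. Three examples

In this section $[a,b]=[1,2]$, and $\|w\|$ is the supremum norm on that interval.

**5.1. Example (the order in (1.1) is attained).** Take $n=1$, $X=[0,\infty)$, $F=[-1,1]$, $L=x$, $l=0$, and $S=[-1,1]^2$. If $\|w\|<1$, the unique solution is the least $1$-Lipschitz majorant of $-w$. Every adjoint triple has $p(1)=p(2)=0$ and $dp=\lambda\,dt+\mu$ with $\mu\le0$. This forces $\lambda=1$.

If $w$ is Lipschitz with constant less than one, then $\bar x=-w$. Condition (c) gives $p=0$, so $\nu=-1$.

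Now let $w=\varepsilon W$. By Theorem 1.1 the reaction is a finite sum of atoms, which divide $[1,2]$ into intervals $Q$. On each of them $p$ increases, so by (c), $\bar x$ has slope $-1$ and then slope $+1$. If the first part is nonempty, $p$ jumps at the left end of $Q$, which is therefore a contact. The same holds for the second part and the right end. Since $\bar x\ge-w$, the oscillation of $w$ on $Q$ is at least $|Q|/2$.

Call $t$ *good* if $|w(t')-w(t)|<\frac14\max(|t'-t|,A\tau)$ for all $t'\in[1,2]$, where $\tau=\varepsilon^{1/(1-h)}$. By scaling and the sublinear growth of $W$, we can fix $A$ so that each $t$ is good with probability at least $3/4$. An interval $Q$ containing a good point is shorter than $A\tau$. For small $\varepsilon$ we have $\mathbb P(\|w\|<1)\ge3/4$. The expected number of jumps is therefore at least $(2A\tau)^{-1}-1$.

**5.2. Example (a solution with infinitely many contacts).** Take $n=2$, $X=F=\mathbb B$, $S=2\mathbb B\times2\mathbb B$, and zero cost, so that every admissible arc is a solution. Let $w=\varepsilon W$. We claim that almost surely, if $\|w\|<1$, some admissible arc has infinitely many contacts.

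By (4.3), every contact time of an admissible arc is, for all large $k$, a $k$-peak of some $\langle u,W\rangle$ with $u\in\mathcal U_k$. By Lemma 4.2, the set of all these times is almost surely Lebesgue null.

Suppose all admissible arcs have finite contact sets. Let $x$ be one with Lipschitz constant less than one and a contact at $t_0$; a suitable constant arc will do. Choose a smooth cutoff $\phi$ equal to one on a short closed neighborhood $J$ of $t_0$, whose support contains no other contact.

The vectors $z$ with $|x+w+z|\le1$ on $J$ form a convex body with $0$ on its boundary. For small $z$ on that boundary, $x+\phi z$ is admissible and has a contact in $J$. If this contact time were unique for all such $z$, it would be continuous in $z$. It would then be constant along a boundary arc, because its values lie in a null set. This gives two linearly independent normals at one time, contrary to Proposition 4.3.

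So an arbitrarily small $z$ produces two contacts in $J$. Keep one of them and repeat the construction at the other, with perturbations whose Lipschitz norms have a small sum. The limit is admissible and has infinitely many contacts, a contradiction.

**5.3. Example (a Cantor part that no small Hölder motion removes).** Put $r_0=1/4$ and, for $j\ge1$,
$$c_j=100^{-j},\qquad\omega_j=c_j^2r_{j-1},\qquad r_j=\omega_j^{\,j}.$$
Let $E_0=[3/2,7/4]$. Obtain $E_j$ by keeping the two end intervals of length $r_j$ in each component of $E_{j-1}$. Then $E=\bigcap E_j$ is Lebesgue null. For $t\in E$, let $\sigma_j(t)=\pm1$ according as $t$ lies in the left or right half of its component of $E_j$. Define
$$\gamma(t,s)=\sum_{j\ge1}\sigma_j(t)c_j\omega_j\sin(s/\omega_j).$$
Let $X(t)=\{y\in\mathbb R^2:y_2\ge\gamma(t,y_1)\}$ for $t\in E$, and $X(t)=\mathbb R^2$ otherwise. Both $\gamma$ and $\gamma_s$ are continuous on $E\times\mathbb R$ and bounded by $1/99$. Hence (H4) holds, and at boundary points $N$ is the ray through $(\gamma_s,-1)$.

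Minimize $x_2(2)+\frac12\int|\dot x|^2$, with $F=3\mathbb B$ and $S=\{0\}\times4\mathbb B$. We claim that *for every Hölder continuous $w$ with $\|w\|\le1/10$, every adjoint triple of every solution $x$ has a nonzero singular continuous reaction.*

The problem is feasible, as $x(t)=(0,t-1)$ shows. Write $y=x+w$. Conditions (b), (d), and (e) give $dp=(\gamma_s,-1)\,dm$ and $p(2)=(0,-\lambda)$, where $m\ge0$ is supported on the contact set.

Suppose $m\neq0$ and $\|m\|\ge2\lambda$. By (c), $\dot x_2\ge1$ up to the first point of $\operatorname{supp}m$. At that point $x_2\ge1/2$, whereas contact requires $x_2\le1/5$. So $\lambda=1$ and $\|m\|<2$, and it follows that $\dot x=p$ and $|p|<2$. Also $m\ne0$, since the arc $(0,1-t)$ is inadmissible.

Suppose $m$ has an atom at $t_0$. Let $J$ be the component of $E_j$ containing $t_0$, and put $s_0=y_1(t_0)$. In what follows $j\to\infty$.

On $J\cap E$ the first $j-1$ terms of $\gamma$ form one function $\Gamma(s)$, with $|\Gamma''|\le1/r_{j-1}$. The terms after the $j$th sum to $O(\omega_j^2)$, and $y$ oscillates by $O(\omega_j^2)$ on $J$. Both signs $\sigma_j$ occur in $J$. Put
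$$G(s)=\Gamma(s)+c_j\omega_j|\sin(s/\omega_j)|.$$
Let $\phi$ equal one on $J$ and fall linearly to zero within distance $r_{j-1}/2$. For $|z_1|\le\pi\omega_j$, the arc $x+\phi z$ is then admissible for some $z_2=G(s_0+z_1)-G(s_0)+O(\omega_j^2)$.

Let $\bar\gamma$ be the $m$-average of $\gamma_s(t,y_1(t))$ over $J$. Integration by parts gives
$$0\le\Lambda[x+\phi z]-\Lambda[x]=m(J)(z_2-\bar\gamma z_1)+2|z|^2/r_{j-1}.$$
Since $m(J)\ge m\{t_0\}>0$, we conclude that
$$G(s_0+z_1)-G(s_0)-\bar\gamma z_1\ge-O(c_j^2\omega_j).$$
Taking $z_1=\pm\pi\omega_j$ gives $\bar\gamma=\Gamma'(s_0)+O(c_j^2)$. Moving to a zero of the sine then gives $\sin(s_0/\omega_j)=O(c_j)$. Hence $|\gamma_s(t_0,s_0)-\Gamma'(s_0)|\ge c_j/2$ for large $j$.

On the other hand, $|\gamma_s(t,y_1(t))-\Gamma'(s_0)|\le2c_j$ on $J\cap E$, and $m\{t_0\}/m(J)\to1$. Thus $\bar\gamma=\gamma_s(t_0,s_0)+o(c_j)$. These estimates are incompatible, so $m$ has no atoms.
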